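\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Linear estimators in dependent Gaussian noise]{On the loss of linear estimators on their maxisets\\ in dependent Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ermakov showed that, in independent Gaussian noise with regular variances, a linear estimator has the exact asymptotic minimax risk on the Besov ball $\{x:\sum_{j\ge k}x_j^2\le P_0k^{-2\alpha},\ k\ge1\}$. We determine how much of this survives in dependent noise with known covariance. For each $\alpha>0$ we construct a noise with unit variances in which his estimator is still asymptotically minimax among all linear estimators, while the minimax rate is that of smoothness $\alpha+1/2$. No fixed Gaussian noise allows a larger gain over a power rate of linear estimators. We also show that the largest linear minimax risk, over all Gaussian noises (possibly degenerate) with minimax risk at most $r$, is asymptotic to
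$(2\alpha+1)P_0^{1/(2\alpha+1)}(r/(2\pi\alpha))^{2\alpha/(2\alpha+1)}$ as $r\to0$. The exact constant rests on Hlawka's inequality, which we prove for the support function of the ball.
\end{abstract}

\maketitle

\section{\bf Introduction}

In Gaussian noise with independent coordinates, linear estimators are close to optimal on many sets. They are asymptotically minimax on Sobolev ellipsoids \cite{pin}. They lose at most a factor $1.25$ on compact, convex, orthosymmetric and quadratically convex sets \cite{dlm}. Ermakov \cite{erm,erm2} studied the balls of $B^\alpha_{2\infty}$ defined by tail sums of coefficients, which arise as maxisets of linear estimators \cite{ker,riv}. He proved that an explicit estimator of Tikhonov type has the exact asymptotic minimax risk on these balls, for a wide class of noise variances.

The risk of that estimator depends on the noise only through the variances. One may therefore hope that independence can be dropped, at least if the estimator is replaced by the best linear one. We show that it cannot, and we find the exact size of the failure.
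\vskip 0.2cm
Let the variances grow as a nonnegative power of the index. By changing the noise only at the indices $4,8,16,\dots$, and keeping all variances, one can make the minimax rate improve by half a derivative. Ermakov's estimator remains asymptotically the best linear estimator (Theorem \ref{t2}).
\vskip 0.2cm
For a fixed Gaussian noise and a power rate of the linear minimax risk, half a derivative is the largest possible gain (Theorem \ref{t1}).
\vskip 0.2cm
Over all Gaussian noises with minimax risk at most $r$, the largest linear minimax risk is asymptotically equal to the maximal risk of the best projection estimator in white noise of variance $r/\pi$. This holds for every positive sequence of tail bounds decreasing to zero (Theorem \ref{t3}).
\vskip 0.2cm

The closest earlier results are the following. Juditsky and Nemirovski \cite[Theorem 2.1]{jn} treat arbitrary linear Gaussian observations in finite dimension. On an intersection of $K$ centred ellipsoids or elliptic cylinders they bound the linear minimax risk by $6R\ln(8M_*^2K/R)$, where $R$ is the minimax risk and $M_*$ measures the size of the set. This excludes a polynomial loss on an ellipsoid. It does not do so on our ball, for which $K=\infty$. They also note that the loss is large on the $\ell_1$ ball, which needs exponentially many constraints. In our examples the set is fixed and quadratically convex, and the loss is produced by the noise alone.

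Donoho \cite{don} proved that affine estimators of a linear functional on a convex set lose at most a factor $1.25$. Applied to $n$ coordinates, this gives inequality (\ref{m5}) below with $1.25$ in place of $1/\pi+\delta_n$. Thus the new assertions of Theorem \ref{t3} are the constant and the matching example. In recovery from $n$ exact measurements, the error of linear algorithms is likewise known to be optimal within a factor of order $\sqrt n$ \cite{mat}.

Our examples use classical tools. Nets of the sphere serve a similar purpose for semidefinite relaxations in \cite{nrt}. The replacement of Gaussian variables by their signs comes from \cite{rie,nes}. The factor $n/\pi$ is asymptotically the squared projection constant $2n/\pi$ of $\ell_2^n$ \cite{gru,rut}, divided by the factor $2$ from Jung's theorem \cite{jun}. For the role of Jung's theorem in recovery from linear measurements with bounded errors, see \cite{fmn}. The main difficulty is to show that no noise does worse than this combination. For this we prove Hlawka's inequality for the norm dual to the tail-sum norm (Proposition \ref{p1}).

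We work in the sequence model
\begin{equation}\label{i1}
y_j=x_j+\epsilon\sigma_j\xi_j,\qquad j\ge1,\quad \epsilon>0.
\end{equation}
Here $\sigma_j\ge0$, and the $\xi_j$ are jointly Gaussian with $E\xi_j=0$ and $E\xi_j^2=1$. By a \emph{noise} we mean the law of $\{\sigma_j\xi_j\}$. It is known to the statistician and otherwise arbitrary. The signal belongs to the compact set
$$
B=B(a,P_0)=\Big\{x\in\ell_2:\ \sum_{j\ge k}x_j^2\le P_0a_k\ \text{ for all }k\ge1\Big\},
$$
where $P_0>0$, and $a_k>0$ is nonincreasing and tends to zero. For $a_k=k^{-2\alpha}$ we write $B(\alpha,P_0)$, as in \cite{erm}.

The Euclidean norm is $\|\cdot\|$, and $g$ denotes a standard Gaussian vector of the appropriate dimension. Positive constants $c,C$ do not depend on $\epsilon$. The relation $\asymp$ means that the ratio of the two sides lies between two such constants for small $\epsilon$.

\section{\bf Main Results}

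A \emph{linear estimator} is a series $\sum_jy_jh_j$ with $h_j\in\ell_2$ that converges in mean square for each $x\in B$. It need not be diagonal, and it may depend on the noise law and on $\epsilon$. The minimax risk and the linear minimax risk are
$$
R_\epsilon=\inf_{\hat x}\sup_{x\in B}E_x\|\hat x-x\|^2,\qquad
R_{l\epsilon}=\inf_{\hat x\ \rm linear}\ \sup_{x\in B}E_x\|\hat x-x\|^2 .
$$
For a fixed $\gamma>-1/2$ put
$$
\psi_\epsilon(\alpha)=\epsilon^{\frac{4\alpha}{2\alpha+2\gamma+1}}.
$$
This is the usual rate for smoothness $\alpha$ in independent noise with $\sigma_j=j^\gamma$. As $\gamma$ varies, the exponent runs over the whole interval $(0,2)$.

\begin{thm}\label{t1}
For every ball $B(a,P_0)$, every noise, every $\epsilon>0$ and every integer $n\ge1$,
\begin{equation}\label{m1}
R_{l\epsilon}\le e\,n\,R_{\epsilon/\sqrt n}+P_0a_{n+1}.
\end{equation}
In particular, on $B(\alpha,P_0)$, for every fixed noise and every $\gamma>-1/2$,
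\begin{equation}\label{m2}
\liminf_{\epsilon\to0}\frac{R_{l\epsilon}}{\psi_\epsilon(\alpha)}>0
\quad\text{implies}\quad
\liminf_{\epsilon\to0}\frac{R_\epsilon}{\psi_\epsilon(\alpha+1/2)}>0 .
\end{equation}
\end{thm}

Let $\sigma_j=j^\gamma$ with $\gamma\ge0$, and let $\theta_j^2=P_0(j^{-2\alpha}-(j+1)^{-2\alpha})$. The estimator of \cite[Theorem 2.1]{erm} is
\begin{equation}\label{m3}
\hat x_j=\lambda_jy_j,\qquad \lambda_j=\frac{\theta_j^2}{\theta_j^2+\epsilon^2\sigma_j^2}.
\end{equation}
Its risk is $\sum_j(1-\lambda_j)^2x_j^2+\epsilon^2\sum_j\lambda_j^2\sigma_j^2$, whatever the correlations are. Since $(1-\lambda_j)^2$ increases, summation by parts shows that the maximum of this risk on $B(\alpha,P_0)$ is attained at $x=\theta$ and equals
\begin{equation}\label{m4}
r_\epsilon=\sum_{j=1}^\infty\frac{\theta_j^2\,\epsilon^2\sigma_j^2}{\theta_j^2+\epsilon^2\sigma_j^2}\asymp\psi_\epsilon(\alpha).
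\end{equation}
For independent $\xi_j$ one has $R_\epsilon=r_\epsilon(1+o(1))$ by \cite[Theorem 2.2]{erm}.

\begin{thm}\label{t2}
Let $\alpha>0$, $\gamma\ge0$ and $\sigma_j=j^\gamma$. There is a jointly Gaussian sequence of standard normal variables $\xi_j$, whose law depends only on $\alpha$ and $\gamma$, with the following properties. Its finite-dimensional covariance matrices are nonsingular, and the $\xi_j$ with $j\notin\{4,8,16,\dots\}$ are independent. For every $P_0>0$, the risks on $B(\alpha,P_0)$ satisfy
$$
R_{l\epsilon}=r_\epsilon(1+o(1)),\qquad R_\epsilon\asymp\psi_\epsilon(\alpha+1/2)\qquad\text{as }\epsilon\to0 .
$$
\end{thm}

Thus (\ref{m3}) remains asymptotically minimax among linear estimators, and (\ref{m2}) is sharp for all $\alpha>0$ and $\gamma\ge0$.

\begin{ex}
For $\alpha=1/2$ and unit variances, Theorem \ref{t2} gives $R_{l\epsilon}\asymp\epsilon$ and $R_\epsilon\asymp\epsilon^{4/3}$.
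\end{ex}

\begin{remark}
The noise in Theorem \ref{t2} is tuned to $\alpha$. Its dependence is sparse but strong: the correlation of $\xi_{k-1}$ and $\xi_k$ tends to one along $k=4,8,16,\dots$.
\end{remark}

We now compare the two risks at a single noise level. For a given ball put
$$
\mathcal L(r)=\sup\{R_{l\epsilon}:\ R_\epsilon\le r\},\qquad
\Psi(t)=\min_{n\ge0}\,(nt+P_0a_{n+1}).
$$
The supremum is taken over all noises, degenerate ones included, so it does not depend on $\epsilon$. The quantity $\Psi(t)$ is the maximal risk of the best estimator of the form $(y_1,\dots,y_n,0,0,\dots)$ in white noise of variance $t$.

\begin{thm}\label{t3}
There is an absolute sequence $\delta_n\to0$ such that, for every ball $B(a,P_0)$, every noise, every $\epsilon>0$ and every $n\ge1$,
\begin{equation}\label{m5}
R_{l\epsilon}\le\Big(\frac1\pi+\delta_n\Big)\,n\,R_\epsilon+P_0a_{n+1}.
\end{equation}
Moreover, for every ball $B(a,P_0)$,
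\begin{equation}\label{m6}
\mathcal L(r)=\Psi(r/\pi)\,(1+o(1))\qquad\text{as } r\to0 .
\end{equation}
\end{thm}

\begin{ex}
On $B(\alpha,P_0)$,
$$
\mathcal L(r)=(2\alpha+1)\,P_0^{\frac1{2\alpha+1}}\Big(\frac r{2\pi\alpha}\Big)^{\frac{2\alpha}{2\alpha+1}}(1+o(1)).
$$
\end{ex}

\begin{ex}
If $a_k=\exp\{-bk^\beta\}$ with $b,\beta>0$, then
$$
\mathcal L(r)=\frac r\pi\,\Big(\frac{|\ln r|}{b}\Big)^{1/\beta}(1+o(1)).
$$
\end{ex}

\begin{remark}
The nearly extremal noise in (\ref{m6}) depends on $r$. This is why the gap is wider than in Theorem \ref{t2}, where one noise serves for all $\epsilon$.
\end{remark}

\begin{remark}
The proofs of (\ref{m1}), (\ref{m2}) and (\ref{m5}) remain valid if $x_j$ in (\ref{i1}) is replaced by $\la A_j,x\ra$ with arbitrary $A_j\in\ell_2$. These bounds therefore hold in linear inverse problems with any bounded operator, diagonal or not.
\end{remark}

\section{\bf Proof of Theorems}

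\subsection{\bf Proof of Theorem \ref{t1}}
Let $\Pi$ be the projection onto the first $n$ coordinates. Let $L$ be the infimum of $\sup_{x\in B}E_x\|\hat x-\Pi x\|^2$ over all $\R^n$-valued linear functions $\hat x$ of finitely many observations, at noise level $\epsilon$. Estimating the other coordinates by zero, we get
\begin{equation}\label{a1}
R_{l\epsilon}\le L+P_0a_{n+1}.
\end{equation}
The next lemma turns a least favourable prior for linear estimators into a family of signals that is hard for all estimators.

\begin{lemma}\label{l1}
There are random vectors $X\in B$ and $W\in\R^n$ with $EWW^T=I$, an orthonormal basis $\varphi_1,\dots,\varphi_n$ of $\R^n$, and numbers $\nu_i\ge0$ with $\sum_i\nu_i^2=L$, such that the linear map $h(u)=E[\la W,u\ra X]$, $u\in\R^n$, has the following properties.

{\rm (i)} $\Pi h(u)=\sum_i\nu_iu_i\varphi_i$, and $h(u)\in B$ if $\|u\|\le1$.

{\rm (ii)} Fix $z\in\ell_2$ and $\epsilon'>0$. The observations for the signal $h(u)-z$ at noise level $\epsilon'$ can be simulated from $u+(\epsilon'/\epsilon)g$ without knowledge of $u$.
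\end{lemma}

\begin{proof}
The average risk is convex in the linear estimator. It is affine and weakly continuous in the prior, and the priors on $B$ form a compact convex set. By the minimax theorem \cite{fan}, there is a prior for which the infimum of the average risks of these estimators equals $L$. Let $X$ have this law and be independent of $\xi$, and put $Y_j=X_j+\epsilon\sigma_j\xi_j$.

Project each coordinate of $\Pi X$ in $L_2$ onto the closed linear span of the $Y_j$, and let $U\in\R^n$ be the residual. Then $E\|U\|^2=L$. Diagonalizing $EUU^T$, we write $U=\sum_i\nu_iW_i\varphi_i$, where the $W_i$ are orthonormal in $L_2$ and orthogonal to all $Y_j$. If $\nu_i=0$, we take for $W_i$ a new independent standard normal variable.

Now $\Pi h(u)=E[\la W,u\ra U]$, which gives the first claim in (i). The second claim holds because $E|\la W,u\ra|\le\|u\|$ and $B$ is closed, convex and symmetric.

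Put $\Gamma_{ji}=-E[\sigma_j\xi_jW_i]$. Since $E[Y_jW_i]=0$, we have $h(u)_j=\epsilon(\Gamma u)_j$. By Bessel's inequality, $\|\Gamma^Tf\|^2\le E(\sum_jf_j\sigma_j\xi_j)^2$ for every finitely supported $f$. Hence $\{\sigma_j\xi_j\}$ has the law of $\Gamma g+\xi'$, where $\xi'$ is a centred Gaussian sequence independent of $g$. The observations in (ii) thus have the law of $\Gamma(\epsilon u+\epsilon'g)+\epsilon'\xi'-z$.
\end{proof}

The Bayes risk for estimating a uniform random sign observed in $N(0,1)$ noise equals $e^{-1/2}E[1/\cosh g]$. By Jensen's inequality it is at least $e^{-1/2}/E\cosh g=e^{-1}$.

We apply Lemma \ref{l1} with $z=0$ to two priors. First let $u$ be uniform on $\{\pm n^{-1/2}\}^n$ and $\epsilon'=\epsilon/\sqrt n$. Next let $u$ be the $i$th coordinate vector with a random sign, and $\epsilon'=\epsilon$. We obtain, respectively,
\begin{equation}\label{a2}
L\le e\,n\,R_{\epsilon/\sqrt n},\qquad \max_i\nu_i^2\le e\,R_\epsilon .
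\end{equation}
The first inequality and (\ref{a1}) give (\ref{m1}).

Suppose that $R_{l\epsilon}\ge c\,\psi_\epsilon(\alpha)$ for small $\epsilon$. Put
$$
q=2\alpha+2\gamma+1,\qquad n=\lceil M\epsilon^{-2/(q+1)}\rceil,
$$
where $M\ge1$ satisfies $cM^{2\alpha}\ge2P_0$. Then $n\epsilon^2\to0$ and $n\epsilon^2\ge(M/n)^q$. So, for small $\epsilon$, the linear minimax risk at level $\epsilon\sqrt n$ is at least $2P_0n^{-2\alpha}$. Inequality (\ref{m1}) at that level gives
$$
R_\epsilon\ge e^{-1}P_0n^{-2\alpha-1}\asymp\psi_\epsilon(\alpha+1/2).
$$
This proves (\ref{m2}).

\subsection{\bf Proof of Theorem \ref{t2}}
We first show that the Bayes risk of a Gaussian prior can bound $R_{l\epsilon}$ from below even when the prior gives little mass to $B$. The sign argument is that of \cite{rie,nes}. Write $|x|_B^2=\sup_k(P_0a_k)^{-1}\sum_{j\ge k}x_j^2$.

\begin{lemma}\label{l2}
Let $G$ be a centred Gaussian sequence with finitely many nonzero terms, such that $G_1,\dots,G_d$ are independent. Put $\tau_j^2=EG_j^2$ for $j\le d$, and $\tau_j^2=\frac\pi2EG_j^2$ for $j>d$. Let $b_\epsilon(G)$ be the Bayes risk in {\rm(\ref{i1})} when the prior is the law of $G$. Then
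$$
R_{l\epsilon}\ge\frac{b_\epsilon(G)}{\max\{1,D\}},\qquad
D=|\tau|_B^2+\frac3{P_0a_d}\Big(\sum_{j\le d}\tau_j^4\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
Put $X_j=G_j$ for $j\le d$, and $X_j=\tau_j\,{\rm sign}\,G_j$ for $j>d$. Then $E(X_j-G_j)G_j=0$. Each $G_i$ is a multiple of $G_j$ plus a centred variable independent of $G_j$. Hence $E(X_j-G_j)G_i=0$ for all $i,j$. Also
$$
|X|_B^2\le|\tau|_B^2+\frac1{P_0a_d}\max_{k\le d}\Big|\sum_{j=k}^d(G_j^2-\tau_j^2)\Big|,
$$
so $E|X|_B^2\le D$ by Doob's $L_2$ inequality.

At finitely supported $x$, the risk of a linear estimator has the form $\|Tx\|^2+s^2$, where $T$ is linear and $s$ does not depend on $x$. By the orthogonality just proved,
$$
b_\epsilon(G)\le E\|TG\|^2+s^2\le E\|TX\|^2+s^2\le D\sup\|Tx\|^2+s^2,
$$
where the supremum is over finitely supported $x\in B$.
\end{proof}

{\sl Construction of the noise.}
Put $\K=\{4,8,16,\dots\}$ and
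$$
I_m=\{j\notin\K:\ 2^m\le j<2^{m+1}\},\qquad m\ge0.
$$
Split $\K$, in increasing order, into groups $\K_0,\K_1,\dots$ with $|\K_m|=5^{2^m}$. Then $k_m=\min\K_m$ is at least $2^{m+2}$ and grows faster than any power of $2^m$.

The unit sphere of $\R^{I_m}$ has a $1/2$-net of at most $5^{|I_m|}$ points. So there are unit vectors $u_k$, $k\in\K_m$, supported on $I_m$, such that
\begin{equation}\label{b1}
\|v\|\le2\max_{k\in\K_m}|\la u_k,v\ra|,\qquad v\in\R^{I_m}.
\end{equation}
With $q=2\alpha+2\gamma+1$ as before, set
$$
t_k=\kappa\,k^{-\alpha-\gamma}\,2^{mq/2},\qquad k\in\K_m .
$$
In view of the growth of $k_m$, we can choose $\kappa=\kappa(\alpha,\gamma)>0$ such that
\begin{equation}\label{b2}
\sum_{k\in\K}k^{2\gamma}t_k^2\le\frac12,\qquad \pi\alpha\kappa^2\le1-4^{-\alpha}.
\end{equation}
Let $\eta_1,\eta_2,\dots$ be independent standard normal variables. Define $\xi_j=\eta_j$ for $j\notin\K$, and
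\begin{equation}\label{b3}
\xi_k=c_k\eta_{k-1}+t_k\big(\la u_k,\eta\ra+k^{-1}\eta_k\big),\qquad k\in\K,
\end{equation}
where $c_k=(1-t_k^2(1+k^{-2}))^{1/2}$. The three terms in (\ref{b3}) are independent, so $E\xi_k^2=1$. The map $\eta\mapsto\xi$ is triangular with nonzero diagonal, so the covariance matrices are nonsingular. Below we write $\tilde v_j=j^{-\gamma}v_j$ for any sequence $v$.

{\sl Lower bounds.}
Put $N=\epsilon^{-2/q}$, so that $r_\epsilon\asymp N^{-2\alpha}$. Fix $\delta\in(0,1)$ and put $d=\lfloor N/\delta\rfloor$. Let $J$ consist of the $j\in[\delta N,d]$ such that neither $j$ nor $j+1$ lies in $\K$. Take independent $v_j\sim N(0,\theta_j^2)$ for $j\in J$, and $v_j=0$ otherwise. Define
$$
G_j=v_j\quad(j\notin\K),\qquad G_k=k^\gamma t_k\la u_k,\tilde v\ra\quad(k\in\K).
$$
If the signal is $G$, then (\ref{b3}) and $v_{k-1}=0$ give
$$
\tilde y_k=c_k\tilde y_{k-1}+t_k\la u_k,\tilde y\ra+\epsilon t_kk^{-1}\eta_k,\qquad k\in\K .
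$$
Thus the observations with indices in $\K$ add no information about $v$ to the others, and the others have independent noise. So $b_\epsilon(G)$ is at least the part of the sum (\ref{m4}) over $j\in J$. The $j$th term of that sum is at most $\min\{\theta_j^2,\epsilon^2j^{2\gamma}\}$, and $J$ omits a bounded number of integers from $[\delta N,d]$. Therefore
\begin{equation}\label{b4}
b_\epsilon(G)\ge\big(1-C\delta^{2\gamma+1}-C\delta^{2\alpha}-o(1)\big)\,r_\epsilon,
\end{equation}
with $C$ independent of $\delta$.

Only finitely many $G_k$ are nonzero. If $G_k\ne0$ for some $k\in\K_m$, then $2^{m+1}>\delta N$. Hence all such $k$ exceed a number $k_*$ with $k_*/d\to\infty$. In particular, $G_1,\dots,G_d$ are independent for small $\epsilon$.

Since $\theta_j^2\le2\alpha P_0j^{-2\alpha-1}$, for $k\in\K_m$ we have
$$
\tau_k^2\le\frac\pi2\,k^{2\gamma}t_k^2\max_{j\in I_m}\theta_j^2j^{-2\gamma}
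\le\pi\alpha\kappa^2P_0k^{-2\alpha}\le(1-4^{-\alpha})P_0k^{-2\alpha}.
$$
Summing a geometric series, we find that $\sum_{k\in\K,\,k\ge j}\tau_k^2\le P_0j^{-2\alpha}$ for every $j$. Consequently $|\tau|_B^2\le1+(d/k_*)^{2\alpha}$. Also $\sum_{j\le d}\tau_j^4=O(N^{-4\alpha-1})$. Thus $D\le1+o(1)$ in Lemma \ref{l2}.

Using (\ref{b4}) and letting $\delta\to0$, we get $R_{l\epsilon}\ge r_\epsilon(1-o(1))$. The estimator (\ref{m3}) gives $R_{l\epsilon}\le r_\epsilon$. The bound $R_\epsilon\ge c\,\psi_\epsilon(\alpha+1/2)$ now follows from (\ref{m2}).

{\sl The nonlinear estimator.}
We estimate the noise and subtract it. Let $\epsilon\le1$ and $x\in B(\alpha,P_0)$. For $k\in\K_m$ put
$$
z_k=t_k^{-1}(\tilde y_k-c_k\tilde y_{k-1})=\la u_k,\epsilon\eta\ra+\zeta_k .
$$
Since $|x_j|\le P_0^{1/2}j^{-\alpha}$, we have $|\zeta_k|\le C2^{-mq/2}+k^{-1}|\eta_k|$. Hence
$$
E\max_{k\in\K_m}\zeta_k^2\le C2^{-mq}+2\sum_{k\in\K_m}k^{-2}\le C2^{-mq}.
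$$

Let $n=\epsilon^{-2/(q+1)}$. We define an estimate $\hat v$ of $\epsilon\eta$ on each block $I_m$. If $2^m\le n$, it is zero. If $2^m>n$, it is the vector of least norm among the minimizers of $\max_{k\in\K_m}|z_k-\la u_k,v\ra|$ over $v\in\R^{I_m}$. In the second case, (\ref{b1}) shows that the error on $I_m$ has norm at most $4\max_{k\in\K_m}|\zeta_k|$.

Set
$$
\hat x_j=y_j-j^\gamma\hat v_j\quad(j\notin\K),\qquad
\hat x_k=y_k-k^\gamma c_k\hat v_{k-1}\quad(k\in\K).
$$
By (\ref{b3}) and (\ref{b2}), uniformly in $x$,
\begin{align*}
E_x\|\hat x-x\|^2&\le C\sum_{j\notin\K}j^{2\gamma}E(\hat v_j-\epsilon\eta_j)^2+C\epsilon^2\sum_{k\in\K}k^{2\gamma}t_k^2\\
&\le C\epsilon^2\sum_{2^m\le n}2^{m(2\gamma+1)}+C\sum_{2^m>n}2^{-m(2\alpha+1)}\le Cn^{-2\alpha-1}.
\end{align*}
Since $n^{-2\alpha-1}=\psi_\epsilon(\alpha+1/2)$, the theorem is proved.

\subsection{\bf Proof of Theorem \ref{t3}}
Because $0<a_k\to0$, we have $\Psi(t)\to0$ and $\Psi(t)/t\to\infty$ as $t\to0$, and any minimizing $n$ tends to infinity. So (\ref{m5}) implies the upper bound in (\ref{m6}). We prove the lower bound in (\ref{m6}) first, and then (\ref{m5}).

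{\sl Lower bound.}
Fix $\delta\in(0,1)$ and put
$$
\rho^2=\frac{(1-\delta)^3r}2,\qquad t=\frac{(1-\delta)^4r}\pi,\qquad d=\Big\lfloor\frac{(1-\delta)\Psi(t)}t\Big\rfloor .
$$
Then $d\to\infty$ as $r\to0$. By the definition of $\Psi$,
\begin{equation}\label{c1}
P_0a_k\ge\Psi(t)-(k-1)t\ge(d-k+1)t+\delta\Psi(t),\qquad k\le d.
\end{equation}
Let $u_1,\dots,u_M$ be a $\delta$-net of the unit sphere of $\R^d$, regarded as vectors supported on the first $d$ coordinates. Choose $d<j_1<\dots<j_M$ so that the numbers $b_m=(P_0a_{j_m})^{1/2}$ satisfy $b_1^2\le\delta r$ and $b_{m+1}^2\le\delta b_m^2$.

Take $\epsilon=1$ and $Z\sim N(0,\delta^{-1}tI_d)$. Let the noise be $Z$ in the first $d$ coordinates, $b_m\la u_m,Z\ra/\rho$ in coordinate $j_m$, and zero elsewhere.

The statistic
$$
\la u_m,y\ra-\rho\,y_{j_m}/b_m=\la u_m,x\ra-\rho\,x_{j_m}/b_m
$$
differs from $\la u_m,x\ra$ by at most $\rho$. These $M$ statistics confine $(x_1,\dots,x_d)$ to a polytope of diameter at most $2\rho/(1-\delta)$. By Jung's theorem \cite{jun}, a Euclidean set of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$. Estimate $(x_1,\dots,x_d)$ by the centre of the smallest ball containing the polytope, each $x_{j_m}$ by zero, and each remaining $x_j$ by $y_j$. This gives
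$$
R_\epsilon\le2\rho^2(1-\delta)^{-2}+b_1^2\le r .
$$

Now let $v\sim N(0,tI_d)$. Let $G$ equal $v$ in the first $d$ coordinates, $b_m\la u_m,v\ra/\rho$ in coordinate $j_m$, and zero elsewhere. For this signal all observations are functions of $v+Z$. Hence $b_\epsilon(G)\ge dt/(1+\delta)$.

In Lemma \ref{l2} we have $\tau_{j_m}^2=(1-\delta)b_m^2$, so $\sum_{j\ge j_m}\tau_j^2\le b_m^2$. For small $r$ also $b_1^2\le\delta\Psi(t)$. By (\ref{c1}), it follows that $|\tau|_B\le1$ and $D\le1+3/(\delta\sqrt d)$. Since $\Psi(t)\ge(1-\delta)^4\Psi(r/\pi)$, the lemma yields
$$
\liminf_{r\to0}\frac{\mathcal L(r)}{\Psi(r/\pi)}\ge\frac{(1-\delta)^5}{1+\delta}.
$$
Let $\delta\to0$.

{\sl Upper bound.}
We shall find in the range of $h$ a nearly regular simplex which, after a translation, fits into $B$. The translation is what produces the constant $\pi$. Its existence follows by duality from a property of the support function
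$$
F(f)=\max_{x\in B}\la f,x\ra,\qquad f\in\ell_2 .
$$

\begin{proposition}\label{p1}
If $f_1+f_2+f_3+f_4=0$, then
\begin{equation}\label{c2}
\sum_{i=2}^4F(f_1+f_i)\le\sum_{i=1}^4F(f_i).
\end{equation}
\end{proposition}

\begin{proof}
Since $F$ is even, both sides are symmetric in $f_1,\dots,f_4$. By continuity we may assume that the $f_i$ are finitely supported. After deleting redundant constraints, it suffices to treat the support function of a body
$$
\{x\in\R^N:\ \|Q_mx\|^2\le b_m,\ 1\le m\le M\},\qquad b_1>\dots>b_M>0 .
$$
Here $Q_m$ is the projection onto the coordinates $j\ge j_m$, and $1=j_1<\dots<j_M\le N$. We use induction on $M$, for all $N$. The case $M=1$ is Hlawka's inequality for the Euclidean norm \cite{hor}. Let $M\ge2$.

For $0\le t<b_M$, let $B_t$ be the body with bounds $b_m-t$. Let $F_t$ be its support function, and let $|f|_t=\max_m\|Q_mf\|/\sqrt{b_m-t}$ be the norm with unit ball $B_t$. Call $x\in B_t$ a support point for $f$ if $\la f,x\ra=F_t(f)$. We claim that, for every support point $x$,
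\begin{equation}\label{c3}
Q_Mf=|f|_t\,Q_Mx,\qquad \frac{d}{dt}F_t(f)=-\frac12|f|_t .
\end{equation}

Indeed, the Kuhn--Tucker conditions give $f=\sum_m\mu_mQ_mx$, where $\mu_m\ge0$ and $\mu_m=0$ for inactive constraints. Put $\mu=\sum_m\mu_m$. Each coordinate of $f$ is the corresponding coordinate of $x$ times a number in $[0,\mu]$, so $|f|_t\le\mu$. If $m$ is the last index with $\mu_m>0$, then $Q_mf=\mu Q_mx$ and $\|Q_mx\|^2=b_m-t$. Hence $|f|_t=\mu$, and the first identity follows. For $x'\in B_s$ we have
$$
\la f,x'\ra\le\sum_m\frac{\mu_m}2\,(b_m-t+b_m-s)=F_t(f)-\frac{s-t}2\,|f|_t .
$$
This bounds $F_s(f)-F_t(f)$ from above. Exchanging $s$ and $t$ bounds it from below, and the second identity follows.

Let $\vartheta(t)$ be the largest ratio of the left side of (\ref{c2}) to the right side, for the function $F_t$ and nonzero quadruples with zero sum. It is continuous in $t$. Consider the product body
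$$
B_t'=\{x:\ \|(Q_m-Q_M)x\|^2\le b_m-b_M\ \ (m<M),\quad \|Q_Mx\|^2\le b_M-t\}.
$$
Its support function is a sum of two support functions covered by the induction hypothesis, so it satisfies (\ref{c2}). Moreover, $B_t'\subset B_t\subset(1+o(1))B_t'$ as $t\uparrow b_M$. Thus $\limsup_{t\uparrow b_M}\vartheta(t)\le1$.

Suppose that $\vartheta(0)>1$. Then $\vartheta(\cdot)$ attains its maximum $\vartheta>1$ at some $t\in[0,b_M)$. Fix this $t$ and an extremal quadruple $f_1,\dots,f_4$. We derive three consequences of extremality.

First, the function $s\mapsto\vartheta\sum_iF_s(f_i)-\sum_{i\ge2}F_s(f_1+f_i)$ is nonnegative and vanishes at $s=t$. Its right derivative there is nonnegative, so (\ref{c3}) gives
\begin{equation}\label{c4}
\sum_{i=2}^4|f_1+f_i|_t\ge\vartheta\sum_{i=1}^4|f_i|_t .
\end{equation}

Second, choose support points $x^{ij}=x^{ji}$ for $f_i+f_j$ so that $x^{ij}=-x^{kl}$ whenever $\{i,j,k,l\}=\{1,2,3,4\}$. On the space of quadruples $(f_i')$ with zero sum, the convex function
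$$
\vartheta\sum_{i=1}^4F_t(f_i')-\sum_{i=2}^4\la x^{1i},f_1'+f_i'\ra
$$
is nonnegative and vanishes at $(f_i)$. So zero is a subgradient there. The subgradients of $F_t$ are the support points. Hence there are support points $x^i$ for $f_i$ such that
$$
\vartheta\sum_{i=1}^4\la x^i,f_i'\ra=\sum_{i=2}^4\la x^{1i},f_1'+f_i'\ra
$$
on this space. Taking $f_j'=-f_i'$ and $f_k'=f_l'=0$, we obtain
\begin{equation}\label{c5}
\vartheta\,(x^i-x^j)=x^{ik}+x^{il},\qquad\{i,j,k,l\}=\{1,2,3,4\}.
\end{equation}

Third, the $M$th constraint is active at one of the $x^i$. Otherwise, deleting this constraint would leave all $F_t(f_i)$ unchanged and would not decrease any $F_t(f_1+f_i)$. This would contradict the induction hypothesis. Relations (\ref{c4}) and (\ref{c5}) are symmetric in the indices, so we may assume that $\|Q_Mx^1\|^2=b_M-t$.

Define the linear functional $\chi(x)=\la Q_Mx^1,x\ra/(b_M-t)$. Then $\chi(x^1)=1$, and $\chi\le1$ on $B_t$. Put
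$$
w_i=|f_i|_t,\qquad w=\sum_{i=1}^4w_i>0,\qquad V_i=|f_1+f_i|_t\quad(i\ge2).
$$
By (\ref{c3}), $\chi(f_i)=w_i\chi(x^i)$ and $\chi(f_1+f_i)=V_i\chi(x^{1i})$. Since $\sum_{i\ge2}f_i=-f_1$, it follows that
\begin{equation}\label{c6}
\sum_{i\ge2}w_i\chi(x^i)=-w_1,\qquad\sum_{i\ge2}V_i\chi(x^{1i})=2w_1 .
\end{equation}
For $\{i,k,l\}=\{2,3,4\}$, the triangle inequality gives $V_i=|f_k+f_l|_t\le w_k+w_l$. Using this, then (\ref{c5}), and then the first identity in (\ref{c6}), we get
\begin{align*}
\sum_{i\ge2}V_i\big(1-\chi(x^{1i})\big)&\le\sum_{i\ge2}w_i\big(2-\chi(x^{1k}+x^{1l})\big)\\
&=\sum_{i\ge2}w_i\big(2-\vartheta+\vartheta\chi(x^i)\big)=(2-\vartheta)w-2w_1 .
\end{align*}
Adding the second identity in (\ref{c6}) gives $\sum_{i\ge2}V_i\le(2-\vartheta)w<\vartheta w$. This contradicts (\ref{c4}).
\end{proof}

Let $p\ge2$. For a nonempty proper subset $S$ of $\{1,\dots,p\}$ and $v\in\R^p$, put
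$$
\omega_S(v)=\Big(\min_{i\in S}v_i-\max_{i\notin S}v_i\Big)_+ .
$$
This is the length of the set of levels $t$ for which $\{i:v_i>t\}=S$. Write $f_S=\sum_{i\in S}f_i$. If $\sum_{i=1}^pf_i=0$, integration over the level gives
\begin{equation}\label{c7}
\sum_iv_if_i=\sum_S\omega_S(v)f_S,\qquad
\sum_S\omega_S(v)\,|S|\,(p-|S|)=\sum_{i<j}|v_i-v_j| .
\end{equation}

\begin{lemma}\label{l3}
If $\sum_{i=1}^pf_i=0$, then
$$
\sum_SE\omega_S(g)\,F(f_S)\le\frac1{\sqrt\pi}\sum_{i=1}^pF(f_i).
$$
\end{lemma}

\begin{proof}
Let $\phi(s)$ be the average of $F(f_S)$ over the sets of size $s$. We claim that
\begin{equation}\label{c8}
\phi(s)\le\frac{s(p-s)}{p-1}\,\phi(1).
\end{equation}
This consequence of Hlawka's inequality is due to Djokovi\'c \cite{djo} and to Smiley and Smiley \cite{smi}. We include a short derivation.

Fix $S$ with $|S|=s\ge2$, and put $H(f)=F(f)+F(f_S)-F(f_S-f)$. Inequality (\ref{c2}) for the quadruple $(f,f',f_S-f-f',-f_S)$ says that $H(f+f')\le H(f)+H(f')$. So $2F(f_S)=H(f_S)\le\sum_{i\in S}H(f_i)$. Averaging over $S$ gives
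$$
\phi(s-1)\le\phi(1)+\frac{s-2}s\,\phi(s).
$$
Now (\ref{c8}) follows by downward induction from $\phi(p)=0$.

The number $E\omega_S(g)$ depends only on $|S|$. By (\ref{c8}) and (\ref{c7}), the sum in the lemma is therefore at most
$$
\frac{\phi(1)}{p-1}\binom p2E|g_1-g_2|=\frac{p\,\phi(1)}{\sqrt\pi},
$$
which is the required bound.
\end{proof}

We now prove (\ref{m5}), in the notation of Lemma \ref{l1}. By (\ref{a1}), it suffices to show that $L\le(\pi^{-1}+\delta_n)nR_\epsilon$. We may assume that $L>nR_\epsilon/\pi$. Then (\ref{a2}) gives
\begin{equation}\label{c9}
\max_i\nu_i^2\le e\pi L/n .
\end{equation}

Fix $\delta\in(0,1)$ and an integer $p>e^{2\pi}$. Draw independent $u^1,\dots,u^p\sim N(0,n^{-1}I_n)$, independent of $(X,W)$. As in Sudakov's theorem \cite{sud}, the projections of $W$ onto these directions behave like a scale mixture of Gaussian vectors. We need only the following simple form of this fact. Put
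$$
\Omega_S=E_W\,\omega_S\big(\la W,u^1\ra,\dots,\la W,u^p\ra\big).
$$
Since $EWW^T=I$, this is a $2$-Lipschitz function of $(u^1,\dots,u^p)\in\R^{np}$. By the Gaussian Poincar\'e inequality its variance is at most $4/n$. Its mean is $n^{-1/2}E\|W\|\,E\omega_S(g)\le E\omega_S(g)$.

Further, $\la\Pi h(u^i),\Pi h(u^j)\ra$ has mean $L/n$ if $i=j$, and mean zero otherwise. By (\ref{c9}), its variance is at most
$$
2n^{-2}\sum_k\nu_k^4\le2e\pi n^{-1}(L/n)^2 .
$$
By Chebyshev's inequality, for $n\ge n_0(p,\delta)$ we can thus fix $u^1,\dots,u^p$ so that
\begin{enumerate}
\item[(a)] $\|u^i\|^2\le2$ for all $i$;
\item[(b)] the Gram matrix of the vectors $\Pi h(u^i)$ has all eigenvalues at least $(1-\delta)L/n$;
\item[(c)] $\Omega_S\le E\omega_S(g)+2^{-p}\delta$ for all $S$.
\end{enumerate}
The number $n_0(p,\delta)$ does not depend on the ball, on the noise or on $\epsilon$.

Put $\varrho=\pi^{-1/2}+\delta$, and let $f_1,\dots,f_p\in\ell_2$ have zero sum. We use in turn $X\in B$, (\ref{c7}), and then (c) together with Lemma \ref{l3} and $F(f_S)\le\sum_iF(f_i)$. This gives
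$$
\sum_i\la f_i,h(u^i)\ra\le E\,F\Big(\sum_i\la W,u^i\ra f_i\Big)\le\sum_S\Omega_SF(f_S)\le\varrho\sum_iF(f_i).
$$
The set $\{(x^1+z,\dots,x^p+z):\ x^i\in B,\ z\in\ell_2\}$ is convex, and it is closed because $B$ is compact. Its support function equals $\sum_iF(f_i)$ if $\sum_if_i=0$, and $+\infty$ otherwise. By the separation theorem, there is $z\in\ell_2$ such that
$$
x^i=h(u^i/\varrho)-z\in B,\qquad i=1,\dots,p .
$$

Take the signal $x^\iota$, with $\iota$ uniform on $\{1,\dots,p\}$. By Lemma \ref{l1}(ii), $R_\epsilon$ is at least the Bayes risk of estimating $\Pi x^\iota$ from $u^\iota/\varrho+g$. Let $P_1,\dots,P_p$ be the posterior probabilities in this last problem. The error of the posterior mean is $\varrho^{-1}\sum_i(P_i-1_{\iota=i})\Pi h(u^i)$. So (b) gives
$$
R_\epsilon\ge\frac{(1-\delta)L}{\varrho^2n}\Big(1-E\sum_iP_i^2\Big)\ge\frac{(1-\delta)L}{\varrho^2n}\Big(1-E\max_iP_i\Big).
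$$

Let $\Lambda_i$ be the density of $N(u^i/\varrho,I)$ with respect to $N(0,I)$. By (a), $E\Lambda_i^2(g)=\exp\{\|u^i\|^2/\varrho^2\}\le e^{2\pi}$. Hence
$$
E\max_iP_i=\frac1p\,E\max_i\Lambda_i(g)\le\frac1p\Big(\sum_iE\Lambda_i^2(g)\Big)^{1/2}\le\frac{e^\pi}{\sqrt p}.
$$
We have shown that, for $n\ge n_0(p,\delta)$,
$$
L\le\frac{(\pi^{-1/2}+\delta)^2}{(1-\delta)(1-e^\pi p^{-1/2})}\;n\,R_\epsilon .
$$
The factor tends to $1/\pi$ as $\delta\to0$ and $p\to\infty$. In addition, $L\le e\,nR_\epsilon$ for every $n$, by the second inequality in (\ref{a2}). This proves (\ref{m5}) with an absolute sequence $\delta_n\to0$, and with it Theorem \ref{t3}.

\end{document}
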